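\documentclass[reqno,a4paper]{amsart}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cpl}{\mathrm{Cpl}(\mu,\nu)}
\newcommand{\WT}{\mathrm{WT}_C(\mu,\nu)}
\newcommand{\DC}{\mathrm{D}_C(\mu,\nu)}

\title[The fundamental theorem of weak optimal transport by averaging]{A short proof of the fundamental theorem of\\ weak optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
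Beiglb\"ock, Pammer, Riess and Schrott proved primal attainment, duality, dual attainment and complementary slackness for weak transport costs on Polish spaces. We give a short proof of their theorem in its full generality.

Both optimizers are obtained as almost sure limits of averages. Separating two convex sets in a Euclidean space and averaging the resulting kernels gives primal attainment and duality at once, without any topology on the set of couplings. Dual attainment rests on a single inequality, found by testing the dual constraint against densities with two values.
\medskip

\emph{keywords:} weak optimal transport, duality, dual attainment, Koml\'os' theorem
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In optimal transport, the cost of distributing the mass at a point $x$ according to a law $\rho$ is linear in $\rho$. \emph{Weak optimal transport} (WOT), introduced by Gozlan, Roberto, Samson and Tetali \cite{GRST}, allows this cost to be convex, and so includes barycentric, entropic and martingale transport. Its basic structure is described by the \emph{fundamental theorem of WOT} of Beiglb\"ock, Pammer, Riess and Schrott \cite{BPRS}. The purpose of this note is to give a simpler proof of that theorem. We begin with the setting.

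Let $X$ be a Polish space, $(Y,d)$ a complete separable metric space and $p\in[1,\infty)$. The set $\cP_p(Y)$ of probabilities with finite $p$-th moment carries the $p$-weak topology, i.e.\ that of the $p$-Wasserstein distance. Fix a Borel probability $\mu$ on $X$ and $\nu\in\cP_p(Y)$. We let $\cpl$ be the set of their couplings and $(\pi_x)_{x\in X}$ the disintegration of $\pi\in\cpl$ with respect to $\mu$. For a cost $C$ on $X\times\cP_p(Y)$, the \emph{primal problem} is
\begin{equation}\label{eq:primal}
 \WT:=\inf_{\pi\in\cpl}\int C(x,\pi_x)\,\mu(dx).
\end{equation}
The choice $C(x,\rho)=\int c(x,y)\,\rho(dy)$ gives back the Monge--Kantorovich problem.

As in \cite{BPRS}, $\cL^1(\rho)$ consists of the $\rho$-integrable Borel functions with values in $[-\infty,\infty)$, and functions that agree almost surely are not identified. A pair $(f,g)\in\cL^1(\mu)\times\cL^1(\nu)$ is \emph{admissible} if
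\begin{equation}\label{eq:adm}
 f(x)+\rho(g)\le C(x,\rho)\qquad\text{whenever } x\in X,\ \rho\in\cP_p(Y),\ g\in\cL^1(\rho),
\end{equation}
and the \emph{dual problem} is
\begin{equation}\label{eq:dual}
 \DC:=\sup\{\mu(f)+\nu(g):(f,g)\text{ admissible}\}.
\end{equation}

Two hypotheses enter the dual attainment result. The \emph{boundedness condition} asks for $a\in\cL^1(\mu)$, $b\in\cL^1(\nu)$ and an increasing convex $h:[0,\infty)\to[0,\infty)$ such that, for all $x$ and all $\rho\ll\nu$,
\begin{equation}\label{eq:B}\tag{{\sf B}}
 C(x,\rho)\le a(x)+\rho(b)+\int h\Big(\frac{d\rho}{d\nu}\Big)\,d\nu.
\end{equation}
The \emph{continuity condition} asks that, for all $(x,\rho)$ and all Borel sets $Y_k\uparrow Y$,
\begin{equation}\label{eq:C}\tag{{\sf C}}
 \limsup_k C\big(x,\rho|_{Y_k}/\rho(Y_k)\big)\le C(x,\rho).
\end{equation}

\begin{theorem}[Fundamental Theorem of WOT, {\cite[Theorem 1.2]{BPRS}}]\label{thm:intro}
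Let $C:X\times\cP_p(Y)\to[0,\infty]$ be Borel, with $C(x,\cdot)$ convex and lower semicontinuous (lsc) for every $x$. Then \eqref{eq:primal} has a minimizer and $\WT=\DC$. Under \eqref{eq:B} and \eqref{eq:C}, problem \eqref{eq:dual} has a maximizer. A coupling $\pi$ and an admissible pair $(f,g)$ are both optimal precisely when
\[
 C(x,\pi_x)=f(x)+\pi_x(g)\qquad\mu\text{-a.s.}
\]
\end{theorem}

In Section \ref{sec:main} we prove the more general form \cite[Theorem 2.2]{BPRS}, in which $C$ only has an integrable lower bound. Beyond basic measure theory we use the classical facts stated in Appendix \ref{sec:app}, chiefly Koml\'os' theorem and measurable selection. No result from transport theory is needed.

\subsection{Overview of the proof}

\subsubsection{Primal attainment and duality}
The proof in \cite{BPRS} first refines the topology of $Y$ to make the lower bound continuous. It then imports from \cite{BJMP} the lower semicontinuity of $\pi\mapsto\int C(x,\pi_x)\,\mu(dx)$ and a comparison of weak and stable convergence. From these it deduces that the value is lsc in $\nu$, and it concludes by the Fenchel--Moreau argument of \cite[Theorem 3.1]{BBP} on a space of signed measures.

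We replace these steps by the direct construction of a coupling whose cost is at most $\DC$. Adding a marginal term to $C$ makes the sublevel sets of $C(x,\cdot)$ compact. Separation in $\R^{n+1}$ gives a kernel that nearly has the right cost and nearly satisfies $n$ of the marginal constraints. Averages of these kernels then have a limit for almost every $x$. Since the limit is taken with $x$ fixed, the semicontinuity of $C(x,\cdot)$ and Fatou's lemma control its cost.

\subsubsection{Dual attainment}
Here we keep the outline of \cite{BPRS}: normalize a maximizing sequence, apply Koml\'os' theorem, and use \eqref{eq:C} to remove a truncation. The longest part of the original argument is an Orlicz-type estimate involving the conjugate of $h$ \cite[Lemma 2.8]{BPRS}, which is combined with the de la Vall\'ee Poussin criterion. In its place we insert the density $1-t\nu(A)+t1_A$ into \eqref{eq:B}. Egorov's theorem is not needed either, and Koml\'os' theorem is applied to only one of the two potentials.

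\subsection{Related literature}
Existence and duality for weak costs were proved under additional regularity in \cite{GRST}, on compact spaces by Alibert, Bouchitt\'e and Champion \cite{ABC}, and for jointly lsc costs on Polish spaces by Backhoff-Veraguas, Beiglb\"ock and Pammer \cite{BBP}. The last paper also gives semicontinuity in the marginals and duality with continuous potentials, which are not part of Theorem \ref{thm:intro} and are not pursued here. After \cite{BPRS}, Carlier, Malamut and Sylvestre \cite{CMS} obtained dual attainment under hard moment constraints on compact spaces, and Hasenbichler, Pammer and Thonhauser \cite{HPT} applied Theorem \ref{thm:intro} to the Schr\"odinger--Bass bridge.

Several devices used below are borrowed. Taking almost sure Ces\`aro limits of kernels by means of Koml\'os' theorem is Balder's approach to Young measures \cite{Ba}. Constructing kernels with a prescribed marginal by a separation argument goes back to Strassen \cite{St}. The proof of \cite[Theorem 3.1]{BBP} already adds a marginal term (the $p$-th moment) to the cost, and it uses measurable selection as we do. Our weight function is a variant of the usual integral criterion for tightness. In classical transport, dual optimizers were built from convex combinations by Beiglb\"ock and Schachermayer \cite{BS}. The short arguments for weak duality and complementary slackness are the standard ones, as in \cite{BPRS}.

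\section{Fundamental theorem of weak optimal transport}\label{sec:main}

For $g\in\cL^1(\nu)$, the \emph{$C$-transform} is
\[
 g^C(x):=\inf\{C(x,\rho)-\rho(g):\rho\in\cP_p(Y),\ g\in\cL^1(\rho)\}.
\]
It is universally measurable by Theorem \ref{thm:selection}. We work under the following hypothesis, which for $C\ge0$ is that of Theorem \ref{thm:intro} (take $a_\ell=0$ and $b_\ell=0$).

\begin{assumption}\label{asn}
The cost $C:X\times\cP_p(Y)\to(-\infty,\infty]$ is Borel, and $C(x,\cdot)$ is convex and lsc for every $x$. There are $a_\ell\in\cL^1(\mu)$ and $b_\ell\in\cL^1(\nu)$ with $C(x,\rho)\ge a_\ell(x)+\rho(b_\ell)$ whenever $b_\ell\in\cL^1(\rho)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{asn} hold.
\begin{enumerate}[\upshape(i)]
 \item (primal attainment) The infimum in \eqref{eq:primal} is a minimum.
 \item (duality) We have $\WT=\DC$. If this value is finite, it also equals
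 \begin{equation}\label{eq:dual2}
  \sup\{\mu(g^C)+\nu(g):g\in\cL^1(\nu)\}.
 \end{equation}
 \item (dual attainment) Under \eqref{eq:B} and \eqref{eq:C}, the supremum in \eqref{eq:dual} is a maximum.
 \item (complementary slackness) A coupling $\pi\in\cpl$ and an admissible pair $(f,g)$ are both optimal precisely when
 \begin{equation}\label{eq:slack}
  C(x,\pi_x)=f(x)+\pi_x(g)\qquad\mu\text{-a.s.},
 \end{equation}
 and then $f=g^C$ $\mu$-a.s.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are proved in Section \ref{ssec:duality}, part (iv) in Section \ref{ssec:slack} and part (iii) in Section \ref{ssec:attain}.

\subsection{Primal attainment and duality}\label{ssec:duality}

Let $\pi\in\cpl$ and $g\in\cL^1(\nu)$. Since $\int\pi_x\,\mu(dx)=\nu$, we have $\pi_x\in\cP_p(Y)$ and $g\in\cL^1(\pi_x)$ for $\mu$-a.e.\ $x$. Hence
\begin{equation}\label{eq:chain}
 g^C(x)\le C(x,\pi_x)-\pi_x(g)\quad\mu\text{-a.s.},\qquad\text{and}\qquad f\le g^C\ \text{ if $(f,g)$ is admissible.}
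\end{equation}
The pair $(a_\ell,b_\ell)$ is admissible, so the integrals in \eqref{eq:primal} are well defined. Integrating \eqref{eq:chain} gives weak duality,
\[
 -\infty<\DC\le\WT.
\]
If some coupling has finite cost, \eqref{eq:chain} also shows that $\mu(g^C)\in[-\infty,\infty)$ is well defined and that \eqref{eq:dual2} lies between $\DC$ and $\WT$. Parts (i) and (ii) therefore reduce to the following statement.

\begin{theorem}\label{thm:coupling}
Under Assumption \ref{asn}, some $\pi\in\cpl$ satisfies $\int C(x,\pi_x)\,\mu(dx)\le\DC$.
\end{theorem}

One weight function takes care of the lower bound, of tightness and of the $p$-th moments.

\begin{lemma}\label{lem:weight}
There is an lsc function $w:Y\to[0,\infty]$ with $w\ge|b_\ell|$ and $\nu(w)<\infty$ such that $\{\rho:\rho(w)\le r\}$ is relatively compact in $\cP_p(Y)$ for every $r<\infty$.
\end{lemma}

\begin{proof}
Fix $y_0\in Y$ and put $q:=1+d(y_0,\cdot)^p$ and $B_n:=\{|b_\ell|\le nq\}$ for $n\ge0$. The finite measure $q\nu$ is inner regular, so there are increasing compact sets $K_n\subseteq B_n$ with $\int_{B_n\setminus K_n}q\,d\nu\le2^{-n}$. The function
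\[
 w:=q\sum_{n\ge0}1_{Y\setminus K_n}
\]
is lsc. As $q\sum_{n\ge0}1_{Y\setminus B_n}=q\lceil|b_\ell|/q\rceil$ lies between $|b_\ell|$ and $|b_\ell|+q$, we have $w\ge|b_\ell|$ and $\nu(w)\le\nu(|b_\ell|+q)+2$. Finally, $w\ge(n+1)q$ outside $K_n$. Thus $\rho(w)\le r$ implies $\int_{Y\setminus K_n}q\,d\rho\le r/(n+1)$ for all $n$, and Theorem \ref{thm:prokhorov} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
We may assume $\DC<\infty$, since otherwise any coupling will do.

\emph{Step 1: Shifting the cost.} With $w$ from Lemma \ref{lem:weight}, set
\[
 \tilde C(x,\rho):=C(x,\rho)-a_\ell(x)+2\rho(w),\qquad \tilde D:=\DC-\mu(a_\ell)+2\nu(w)\in\R.
\]
The three summands of $\tilde C$ take values in $(-\infty,\infty]$. So $\tilde C$ is well defined and Borel, and it is convex and lsc in $\rho$. Moreover $\tilde C(x,\rho)\ge\rho(w)\ge0$, so the sublevel sets of $\tilde C(x,\cdot)$ are compact.

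By a \emph{kernel} we mean a Borel map $\kappa:X\to\cP_p(Y)$. For a kernel $\kappa$ and $\phi\in C_b(Y)$, write
\[
 I(\kappa):=\int\tilde C(x,\kappa_x)\,\mu(dx),\qquad \Delta_\kappa(\phi):=\nu(\phi)-\int\kappa_x(\phi)\,\mu(dx).
\]
Suppose that $f\in\cL^1(\mu)$ satisfies $f(x)\le\tilde C(x,\rho)-\rho(\phi)$ for all $(x,\rho)$. Since $\phi-2w\in\cL^1(\rho)$ exactly when $\rho(w)<\infty$, the pair $(f+a_\ell,\phi-2w)$ is admissible for $C$. Therefore $\mu(f)+\nu(\phi)\le\tilde D$. We take the supremum over $f$ and use measurable selection in the form \eqref{eq:interchange} to get
\begin{equation}\label{eq:lagrange}
 \inf_\kappa\big(I(\kappa)+\Delta_\kappa(\phi)\big)\le\tilde D\qquad\text{for every }\phi\in C_b(Y).
\end{equation}

\emph{Step 2: Finitely many constraints.} Let $(\phi_k)_{k\ge1}$ enumerate the finite products of the functions $1\wedge d(y,\cdot)$, where $y$ runs through a countable dense subset of $Y$. This family is closed under products and generates the Borel $\sigma$-algebra. Fix $n\ge1$ and consider the convex subsets of $\R\times\R^n$ given by
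\begin{align*}
 E&:=\big\{\big(s,\Delta_\kappa(\phi_1),\dots,\Delta_\kappa(\phi_n)\big):\kappa\text{ a kernel},\ I(\kappa)\le s<\infty\big\},\\
 O&:=\big\{(s,z):s+n|z|<\tilde D+1/n\big\}.
\end{align*}
By \eqref{eq:lagrange} with $\phi=0$, the set $E$ is not empty.

We claim that $E$ meets $O$. If not, there is a non-zero linear functional $\Lambda(s,z)=\lambda s+u\cdot z$ with $\sup_O\Lambda\le\inf_E\Lambda<\infty$. For every $z$, the set $O$ contains $(s,z)$ for all sufficiently negative $s$. This forces $\lambda>0$, and we normalize $\lambda=1$. With $\phi:=\sum_{k\le n}u_k\phi_k$ we obtain
\[
 \inf_\kappa\big(I(\kappa)+\Delta_\kappa(\phi)\big)=\inf_E\Lambda\ge\sup_O\Lambda\ge\tilde D+1/n,
\]
which contradicts \eqref{eq:lagrange}.

Let $\kappa^n$ be a kernel corresponding to a point of $E\cap O$. Since $I\ge0$,
\begin{equation}\label{eq:approx}
 \limsup_n I(\kappa^n)\le\tilde D\qquad\text{and}\qquad\lim_n\Delta_{\kappa^n}(\phi_k)=0\quad\text{for every }k.
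\end{equation}

\emph{Step 3: Averaging.} As $I$ is convex and $\Delta_\kappa$ is affine in $\kappa$, \eqref{eq:approx} remains true if $(\kappa^n)$ is replaced by the Ces\`aro means of a subsequence. We apply Koml\'os' theorem to the functions $(x,k)\mapsto\kappa^n_x(\phi_k)\in[0,1]$ on $X\times\N$, with the measure $\mu\otimes\sum_{k\ge1}2^{-k}\delta_k$. After such a replacement we may thus assume that, for $\mu$-a.e.\ $x$, the limit $\lim_n\kappa^n_x(\phi_k)$ exists for every $k$. By Fatou's lemma,
\[
 L(x):=\liminf_n\tilde C(x,\kappa^n_x)\quad\text{satisfies}\quad\mu(L)\le\tilde D.
\]

Let $X_0$ be the Borel set of full measure on which all these limits exist and $L$ is finite. Fix $x\in X_0$. By compactness of the sublevel sets, there is a subsequence along which $\tilde C(x,\kappa^n_x)\to L(x)$ and $\kappa^n_x$ converges in $\cP_p(Y)$. Its limit $\pi_x$ satisfies
\[
 \tilde C(x,\pi_x)\le L(x)\qquad\text{and}\qquad\pi_x(\phi_k)=\lim_n\kappa^n_x(\phi_k)\quad\text{for every }k.
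\]
For $x\notin X_0$ put $\pi_x:=\nu$. Then $x\mapsto\pi_x(\phi_k)$ is Borel, and its $\mu$-integral is $\nu(\phi_k)$ by \eqref{eq:approx} and bounded convergence. The monotone class theorem extends both properties from the $\phi_k$ to all bounded Borel functions. Hence $(\pi_x)_x$ is a kernel and $\pi(dx,dy):=\mu(dx)\,\pi_x(dy)$ belongs to $\cpl$. Finally,
\[
 \int C(x,\pi_x)\,\mu(dx)-\mu(a_\ell)+2\nu(w)=\int\tilde C(x,\pi_x)\,\mu(dx)\le\mu(L)\le\tilde D,
\]
which is the assertion.
\end{proof}

\subsection{Complementary slackness}\label{ssec:slack}

\begin{proof}[Proof of Theorem \ref{thm:main}\,{\upshape(iv)}]
By part (ii),
\[
 \mu(f)+\nu(g)\le\DC=\WT\le\int C(x,\pi_x)\,\mu(dx).
\]
So $\pi$ and $(f,g)$ are both optimal precisely when $C(x,\pi_x)-f(x)-\pi_x(g)$ has $\mu$-integral zero. By \eqref{eq:chain} this function is a.s.\ non-negative, so its integral is zero precisely when \eqref{eq:slack} holds. Both inequalities in \eqref{eq:chain} are then a.s.\ equalities, which gives $f=g^C$ $\mu$-a.s.
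\end{proof}

\subsection{Dual attainment}\label{ssec:attain}

Condition \eqref{eq:B} enters only through the next inequality. We write $\hat a:=a+\nu(|b|)+h(1)\in\cL^1(\mu)$.

\begin{lemma}\label{lem:test}
Assume \eqref{eq:B} and let $(f,g)$ be admissible with $\nu(g)=0$. If $A\subseteq Y$ is Borel, $t\ge1$ and $t\nu(A)\le1$, then
\begin{equation}\label{eq:test}
 f(x)+t\int_Ag\,d\nu\le\hat a(x)+t\int_A\big(|b|+h(1+t)\big)\,d\nu\qquad\text{for all }x\in X.
\end{equation}
\end{lemma}

\begin{proof}
The function $\xi:=1-t\nu(A)+t1_A$ is a probability density with $0\le\xi\le1+t1_A$. Thus $\rho:=\xi\nu$ lies in $\cP_p(Y)$, we have $g\in\cL^1(\rho)$, and
\[
 \rho(g)=t\int_Ag\,d\nu,\qquad\rho(b)\le\nu(|b|)+t\int_A|b|\,d\nu,\qquad\int h(\xi)\,d\nu\le h(1)+t\nu(A)h(1+t).
\]
Now combine \eqref{eq:adm} and \eqref{eq:B} for this $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,{\upshape(iii)}]
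\emph{Step 1: The candidate.} Let $(f_n,g_n)$ be a maximizing sequence of admissible pairs. After moving a constant from $g_n$ to $f_n$ we have $\nu(g_n)=0$ and $\mu(f_n)\to\DC$. Taking $A=\emptyset$ in \eqref{eq:test} gives $f_n\le\hat a$. Integrating \eqref{eq:test} with respect to $\mu$ gives, with $M:=\mu(\hat a)-\inf_n\mu(f_n)<\infty$,
\begin{equation}\label{eq:ui}
 \int_Ag_n\,d\nu\le\frac Mt+\int_A\big(|b|+h(1+t)\big)\,d\nu\qquad\text{whenever } t\ge1,\ t\nu(A)\le1.
\end{equation}
The choice $t=1$, $A=\{g_n>0\}$ shows that $\nu(|g_n|)=2\nu(g_n^+)$ is bounded in $n$.

Write $\bar f_n:=\frac1n\sum_{i\le n}f_i$ and $\bar g_n:=\frac1n\sum_{i\le n}g_i$. By Koml\'os' theorem we may assume, after passing to a subsequence of $(f_n,g_n)$, that $\bar g_n$ has a finite limit outside a Borel $\nu$-null set $N$. Define
\[
 f:=\limsup_n\bar f_n,\qquad g:=\lim_n\bar g_n\ \text{ on }Y\setminus N,\qquad g:=-\infty\ \text{ on }N.
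\]
Fatou's lemma, applied to $|\bar g_n|$ and to $\hat a-\bar f_n$, yields $g\in\cL^1(\nu)$ and $\mu(f)\ge\DC$. Since $f\le\hat a$, we also have $f\in\cL^1(\mu)$.

It remains to show that $\nu(g)\ge0$ and that $(f,g)$ is admissible. For both we use the Borel sets
\[
 Y_k:=\Big\{y\in Y\setminus N:\sup_n|\bar g_n(y)|\le k\Big\}.
\]
They increase to $Y\setminus N$: if $\bar g_n(y)$ has a finite limit, then no $g_n(y)$ equals $-\infty$, so $(\bar g_n(y))_n$ is a bounded real sequence.

\emph{Step 2: The value.} Inequality \eqref{eq:ui} passes to the averages $\bar g_n$, and $\nu(\bar g_n)=0$. Fix $t\ge1$. For $k$ so large that $t\nu(Y\setminus Y_k)\le1$, bounded convergence on $Y_k$ gives
\[
 -\int_{Y_k}g\,d\nu=\lim_n\int_{Y\setminus Y_k}\bar g_n\,d\nu\le\frac Mt+\int_{Y\setminus Y_k}\big(|b|+h(1+t)\big)\,d\nu.
\]
Letting first $k\to\infty$ and then $t\to\infty$, we find $\nu(g)\ge0$.

\emph{Step 3: Admissibility.} Let $x\in X$ and $\rho\in\cP_p(Y)$ with $g\in\cL^1(\rho)$. Then $\rho(N)=0$, so $\rho_k:=\rho|_{Y_k}/\rho(Y_k)\in\cP_p(Y)$ is defined for large $k$. Each $g_n=n\bar g_n-(n-1)\bar g_{n-1}$ is bounded on $Y_k$, hence
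\[
 f_n(x)+\rho_k(g_n)\le C(x,\rho_k)\qquad\text{for all }n.
\]
We average these inequalities and let $n\to\infty$. By bounded convergence, $f(x)+\rho_k(g)\le C(x,\rho_k)$. Dominated convergence and condition \eqref{eq:C} for the sets $Y_k\cup N\uparrow Y$ now give
\[
 f(x)+\rho(g)=\lim_k\big(f(x)+\rho_k(g)\big)\le\limsup_kC(x,\rho_k)\le C(x,\rho).\qedhere
\]
\end{proof}

\begin{remark}
This proof uses \eqref{eq:B} only for densities with at most two values, and it works with $\liminf$ in place of $\limsup$ in \eqref{eq:C}. From Assumption \ref{asn} it needs only the existence of an admissible pair. It therefore also gives the dual attainment statement for non-convex costs in \cite[Theorem 2.15]{BPRS}. Condition \eqref{eq:C} cannot simply be dropped, see \cite[Example 2.10]{BPRS}.\hfill$\diamond$
\end{remark}

\appendix

\section{Auxiliary results from measure theory}\label{sec:app}

We state here the classical results used above. Recall that $\cP_p(Y)$ is Polish and that its Borel $\sigma$-algebra is generated by the maps $\rho\mapsto\rho(A)$, $A\subseteq Y$ Borel. The \emph{monotone class theorem} \cite[Theorem I.21]{DM} is used in the following form. Suppose that a vector space of bounded functions is closed under bounded pointwise limits of sequences and contains the constants and a family closed under products. Then it contains every bounded function that is measurable for the $\sigma$-algebra generated by this family.

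\begin{theorem}[Koml\'os \cite{Ko}]\label{thm:komlos}
Every $L^1$-bounded sequence of random variables on a probability space has a subsequence whose Ces\`aro means converge almost surely to a finite limit.
\end{theorem}

\begin{theorem}[Prokhorov's theorem in $\cP_p(Y)$, see {\cite[Proposition 7.1.5]{AGS}}]\label{thm:prokhorov}
Let $y_0\in Y$ and $\mathcal A\subseteq\cP_p(Y)$. Suppose that for each $\varepsilon>0$ there is a compact $K\subseteq Y$ with $\int_{Y\setminus K}(1+d(y_0,\cdot)^p)\,d\rho\le\varepsilon$ for all $\rho\in\mathcal A$. Then $\mathcal A$ is relatively compact in $\cP_p(Y)$.
\end{theorem}

\begin{theorem}[Measurable selection, {\cite[Propositions 7.47 and 7.50]{BeSh}}]\label{thm:selection}
Let $Z$ be Polish and $F:X\times Z\to(-\infty,\infty]$ Borel. Then $F_*(x):=\inf_zF(x,z)$ is universally measurable. If $F$ is bounded below and $\varepsilon>0$, there is a universally measurable $\kappa:X\to Z$ with $F(x,\kappa_x)\le F_*(x)+\varepsilon$ for all $x$.
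\end{theorem}

For $F$ Borel and bounded below it follows that
\begin{equation}\label{eq:interchange}
 \inf_{\kappa:X\to Z\text{ Borel}}\int F(x,\kappa_x)\,\mu(dx)=\mu(F_*)=\sup\{\mu(f):f\in\cL^1(\mu),\ f\le F_*\text{ everywhere}\}.
\end{equation}
Indeed, a universally measurable map into a Polish space agrees with a Borel map outside a Borel $\mu$-null set. Applied to the selectors, this gives the first equality. For the second, apply it to $F_*$, take $f=F_*\wedge m$ outside the null set and $f=-\infty$ on it, and let $m\to\infty$. In Section \ref{ssec:duality} we used \eqref{eq:interchange} with $Z=\cP_p(Y)$ and $F(x,\rho)=\tilde C(x,\rho)-\rho(\phi)$.

\end{document}
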